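# The exact time to escape mediocrity: optimal one-pass learning of hard single-index models with nearly linear memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the prefactor, how many samples a one-pass algorithm with nearly linear memory needs to learn a Gaussian single-index model of generative exponent $k\ge3$. The label channel is fixed, and its likelihood ratio is assumed smooth and bounded away from zero and infinity. For odd $k$ and at most $d^{1.004}$ bits of memory, the best achievable overlap follows an explicit scalar ODE, and learning happens exactly at its blow-up time. For $k=3$ this gives $\frac{\pi}{6\lambda^2}d^{3/2}$ samples, where $\lambda^2$ is the signal strength. For even $k$ and $d^{1+o(1)}$ bits, the threshold is $d^{k/2}\log d/(2k(k-1)!!\,\lambda^2)$. The lower bounds use no hardness conjecture and allow arbitrary update rules. They are attained with $O(d\log d)$ bits by a suitably trained single neuron. Within these memory budgets, overparameterization does not improve even the prefactor of the optimal exit time.

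## 1 Introduction

This paper studies the cost of learning labels that depend on the input through one unknown direction:
$$y\sim P(\cdot\mid w_\star\cdot x),\qquad x\sim\mathcal N(0,I_d/d),\qquad w_\star\sim\mathsf U:=\mathrm{Unif}\big(\mathbb S^{d-1}(\sqrt d)\big).\tag{1}$$
Let $z=w_\star\cdot x$, let $h_j$ be the orthonormal Hermite polynomials, and put $\zeta_j(y)=\mathbb E[h_j(z)\mid y]$. The *generative exponent* $k$ is the least $j\ge1$ with $\zeta_j\ne0$ [5]. We write $\lambda^2=\mathbb E\,\zeta_k(y)^2$. The following is known.

- Plain one-pass SGD needs about $d^{k'-1}$ samples, where $k'\ge2$ is the information exponent of $\mathbb E[y\mid z]$ [2, 3].
- Smoothing the loss and transforming the labels brings this down to about $d^{k/2}$. This exponent is optimal for statistical queries and for low-degree polynomials [4, 5].
- For the quadratic target, where $k=2$, Arnaboldi, Krzakala, Loureiro and Stephan [1] go beyond exponents. They compute from a deterministic ODE the time at which SGD leaves its initial plateau, or *escapes mediocrity*. They find that width changes only the prefactor.

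The last result concerns one architecture and one update rule. It suggests a question about the learning problem itself: what is the shortest exit time over all architectures and all one-pass rules, and does width shorten it?

Some restriction on memory is needed, since a learner that stores its samples can search exhaustively. We answer the question for $k\ge3$ and nearly linear memory.

**Summary of results —** We consider a fixed channel with a smooth likelihood ratio, bounded above and below (Assumption 1).

- For odd $k$, we find the optimal learning curve among all one-pass algorithms with at most $d^{1.004}$ bits. It solves $\dot u=k\lambda^2\,\mathbb E(u+Z)^{k-1}$ with $Z\sim\mathcal N(0,1)$, and the optimal exit time is its blow-up time.
- For even $k\ge4$ and $d^{1+o(1)}$ bits, we show that an extra factor $\log d$ is unavoidable, and we find its prefactor.
- Both thresholds are reached by a single neuron with $O(d\log d)$ bits. At the threshold, the best achievable overlap jumps from $0$ to $1$.

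**Further related work —** The closest lower bounds are those of Dudeja and Hsu [6]. They bound the product of samples, passes and memory for tensor PCA, and for hidden-direction models whose signal strength vanishes with $d$. More recent memory–sample trade-offs for hidden directions and planted structures appear in [7, 8]. These results concern orders of growth and do not locate a sharp threshold. At exponent two, Dey [9] finds the sharp threshold of Oja's algorithm, and [10] separates one-pass from full-batch gradient descent.

Our algorithms combine known ingredients: the label transform of [5], Gaussian smoothing [11, 12, 4], and partial traces [13]. What is new there is the exact tuning and its optimality.

The lower bound uses the method of Raz [14] and Garg, Raz and Tal [15], which discards atypical runs and follows a high moment of the progress towards a fixed final state. We add two steps to it. A linearization of the channel around the current posterior gives the sharp constant. A bootstrap between overlap and information handles signals of constant strength.

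## 2 The optimal exit time

**The channel —** Let $L(z,y)$ be the density of $P(\cdot\mid z)$ with respect to the marginal law of $y$, so that $L=1+\sum_{j\ge k}\zeta_j(y)h_j(z)$.

**Assumption 1.** The channel does not depend on $d$, its generative exponent is $k\ge3$, and $\mathbb Ey^2<\infty$. Moreover $\inf L>0$, and $L$ is $C^k$ in $z$, with derivatives of orders $0,\dots,k$ bounded uniformly in $(z,y)$.

Two examples are:

- Binary labels with $P(y\mid z)=\frac12(1+y\sigma_\star(z))$, where $\sigma_\star$ is centred and smooth, has bounded derivatives, and satisfies $\sup|\sigma_\star|<1$. Here $k$ is the information exponent of $\sigma_\star$, and $\lambda^2$ is its squared $k$-th Hermite coefficient.
- The link $z^2e^{-z^2}$ of [5] with additive logistic noise, for which $k=4$.

**The algorithms —** An *$s$-bit algorithm* keeps a state $M_i\in\{0,1\}^s$, where $M_{i}$ is a function of $M_{i-1}$ and the $i$-th sample. This function is arbitrary. It may depend on $i$, on the channel and on an independent random seed.

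A network of width $p$ whose weights and optimizer state are stored with $O(\log d)$ bits each has $s=O(pd\log d)$. From the final state the algorithm computes an estimate $\hat w$, with overlap $m=\hat w\cdot w_\star/(|\hat w|\sqrt d)$.

**The thresholds —** Define
$$F(u)=k\lambda^2\,\mathbb E(u+Z)^{k-1},\qquad Z\sim\mathcal N(0,1).$$
All limits below are in probability as $d\to\infty$.

**Theorem 1 (odd exponent).** *Let Assumption 1 hold with $k$ odd. Let $u(t)$ solve $\dot u=F(u)$ with $u(0)=0$, and let*
$$t_\star=\int_0^\infty\frac{du}{F(u)}$$
*be its blow-up time. Fix $t>0$ and take $n=\lfloor td^{k/2}\rfloor$ samples.*

*(a) If $t<t_\star$, every algorithm with $s\le d^{1.004}$ bits has $\sqrt d\,m^2\le u(t)+o_P(1)$.*

*(b) There is an algorithm with $O(d\log d)$ bits for which $\sqrt d\,m^2\to u(t)$ if $t<t_\star$, and $m^2\to1$ if $t>t_\star$.*

**Theorem 2 (even exponent).** *Let Assumption 1 hold with $k$ even, and put*
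$$t_\star=\frac1{2F'(0)}=\frac1{2k\,(k-1)!!\,\lambda^2}.$$
*Fix $t>0$ and take $n=\lfloor td^{k/2}\log d\rfloor$ samples.*

*(a) If $t<t_\star$, every algorithm with $s\le d^{1+o(1)}$ bits has $\sqrt d\,m^2\to0$.*

*(b) If $t>t_\star$, there is an algorithm with $O(d\log d)$ bits for which $m^2\to1$.*

For $k=3$ the optimal curve is $u(t)=\tan(3\lambda^2t)$, and the threshold is $\frac{\pi}{6\lambda^2}d^{3/2}$. For $k=4$ the threshold is $d^2\log d/(24\lambda^2)$.

The lower bounds also hold for the risk. Under part (a) of either theorem, every predictor $\hat y$ computed from the final state satisfies
$$\mathbb E_{x,y}(y-\hat y(x))^2\ge\operatorname{Var}(y)-o_P(1).\tag{2}$$

## 3 Escaping mediocrity with a single neuron

For $g'\sim\mathcal N(0,I_d)$, define the Hermite tensors and the smoothed powers
$$\mathbf H_j(g)=\mathbb E(g+\mathrm ig')^{\otimes j},\qquad\mu_j(v)=\mathbb E(v+g')^{\otimes j}.$$
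A sample and a symmetric tensor $T$ of order $k-1$ define, by contraction, the vector
$$G(T)=\frac{\zeta_k(y)}{\sqrt{k!}}\,\mathbf H_k(\sqrt d\,x)[T,\cdot].$$

**Odd exponent —** Start from $w_0=0$ and iterate
$$w_{i+1}=w_i+k\,d^{-k/2}\,G(\mu_{k-1}(w_i)).\tag{3}$$
This is one-pass stochastic gradient ascent, with constant step $d^{-k/2}$, on the smoothed correlation $\zeta_k(y)\langle\mathbf H_k(\sqrt d\,x),\mu_k(w)\rangle/\sqrt{k!}$.

Put $e_\star=w_\star/\sqrt d$. The step is chosen so that the two statistics $w\cdot e_\star$ and $|w|^2/\sqrt d$ have the same drift $F$. Both then follow $u(t)$, and so does $\sqrt d\,m^2$.

**Even exponent —** Now $w=0$ is a fixed point. We start from $w_0\sim\mathcal N(0,I_d/d)$ and keep only the part of (3) that is linear in $w$. The quantity $\sqrt d\,m^2$ grows at rate $F'(0)$ from order $d^{-1/2}$ to order one, which produces the logarithm.

In both cases, a short run of tensor power iteration on fresh samples completes the recovery. Appendix B proves part (b) of both theorems.

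## 4 The role of width

Write $\theta$ for a possible value of $w_\star$, and $P_\theta$ for the law of the data. Let $P_0$ be the law under which $x$ and $y$ are independent with the same marginals.

A quantity is *negligible* if it is $d^{-\omega(1)}$ uniformly over the algorithms and priors considered. Priors may be sub-probability measures, and $|\pi|$ denotes total mass. Fix $0<\beta\le1/250$ and set
$$\Lambda=d^\beta,\qquad\varepsilon=\Lambda^{-11},\qquad n_0=\lfloor\varepsilon d^{k/2}\rfloor.$$

### 4.1 A speed limit for one epoch

The main estimate says that a learner holding $K=u\sqrt d/2$ nats about $w_\star$ cannot acquire information faster than the iteration (3) does at the point $u$.

**Proposition 3.** *Let Assumption 1 hold, and fix $\eta\in(0,1)$ and $0<u_{\min}<U$. Let $K=u\sqrt d/2\ge\Lambda^{100}$ with $u\le U$. If $k$ is odd, assume also $u\ge u_{\min}$.*

*Let $\theta$ have a sub-probability prior $\pi\le e^K\mathsf U$. Let $M$ be the final state of a deterministic algorithm with $s\le\Lambda d$ bits that reads at most $n_0$ samples. Then, outside a negligible event,*
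$$\log\frac{P_\theta(M)}{P_0(M)}\le(1+\eta)^2\,\frac{\varepsilon\sqrt d}2\,F(u).$$

The proof, in Appendices C–E, writes $\theta=g+v$, with $g$ Gaussian and $|v|^2\le(2+o(1))K$. The part of the likelihood that is affine in $g$ carries the stated amount of information, even for a learner with unlimited memory. The remainder carries far more, but an $s$-bit algorithm can retain almost none of it.

We will use the following observation several times.

**Conditioning principle.** Let an observation $Y$ have likelihood ratio $\ell(\theta,Y)$ with respect to $P_0$, and let $\pi$ be a sub-probability prior. On the event $\{\ell\le e^h\}$, the joint measure is $P_0(dY)\pi_Y(d\theta)$, where $\pi_Y=\ell\,\mathbf 1_{\ell\le e^h}\,\pi$.

The measure $\pi_Y/\max(1,|\pi_Y|)$ is a sub-probability bounded by $e^h\pi$, and $\mathbb E_0\max(1,|\pi_Y|)\le2$. Hence a failure probability that is valid for all sub-probability priors below $e^h\pi$ remains valid on $\{\ell\le e^h\}$ after observing $Y$, up to a factor two.

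### 4.2 Proof of the lower bounds

Condition on the random seed, and cut the stream into epochs of $n_0$ samples. Let $\ell_j$ be the likelihood ratio of the list of states at the ends of the first $j$ epochs. Define
$$u_{j+1}=u_j+(1+\eta)^2\varepsilon F(u_j),\qquad K_j=u_j\sqrt d/2.$$
Apply Proposition 3 and the conditioning principle to each epoch, and take a union bound. Outside a negligible event, $\ell_j\le e^{K_j}$ for as long as $u_j\le U$. Since $F$ increases on $[0,\infty)$, $u_j$ lies below the solution of $\dot u=(1+\eta)^2F(u)$ started from $u_0$, evaluated at time $j\varepsilon$.

Let $J$ be the last epoch. For a fixed unit vector $e$ we have $\mathsf U(|\theta\cdot e|>r)\le2e^{-r^2/2}$. Changing measure to $P_0$ gives
$$\mathbb P\big(dm^2>2K_J+2\Lambda,\ \ell_J\le e^{K_J}\big)\le2e^{-\Lambda}.$$
Thus $\sqrt d\,m^2\le u_J+o(1)$ with high probability.

For odd $k$, take $\beta=1/250$ and $u_0=u_{\min}$. If $t<t_\star$, then $\limsup_du_J$ exceeds $u(t)$ by an arbitrarily small amount once $u_{\min}$ and $\eta$ are small. This proves Theorem 1(a).

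For even $k$, take $u_0=2\Lambda^{100}/\sqrt d$. Since $F(u)\le(1+\eta)F'(0)u$ for small $u\geq0$,
$$u_J\le d^{\,100\beta-1/2+(1+\eta)^3F'(0)t+o(1)}.$$
This tends to zero when $t<t_\star$ and $\beta,\eta$ are small, which proves Theorem 2(a).

To prove (2), let $\varphi$ be the centred predictor normalized in $L^2$, and put $\sigma_\theta(x)=\mathbb E[y\mid z=\theta\cdot x]-\mathbb Ey$. The risk is at least $\operatorname{Var}(y)-\langle\varphi,\sigma_\theta\rangle^2$. For a sub-probability $\pi\le e^{K_J}\mathsf U$, Cauchy–Schwarz and Lemma 5 below give
$$\int\langle\varphi,\sigma_\theta\rangle^2d\pi\le\Big(\iint\langle\sigma_\theta,\sigma_{\theta'}\rangle^2\,d\pi\,d\pi\Big)^{1/2}\le\frac Cd\Big\|\int\theta\theta^\top d\pi\Big\|_F\le\frac C{\sqrt d}.$$
The conditioning principle and Markov's inequality finish the proof. ∎

## 5 Conclusion

For smooth bounded channels of exponent $k\ge3$ and nearly linear memory, the optimal exit time is fixed by the single function $F$, and one neuron attains it.

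The theorems do not cover $k=2$, repeated passes, or unbounded likelihood ratios, which arise for example with additive Gaussian label noise. The exponent $1.004$ comes from the proof and has not been optimized. We do not know whether Theorem 1 holds for all subquadratic memory.

## A Gaussian tools

Tensor norms are Frobenius norms unless marked otherwise. Constants $C,c$ may depend on the channel and on constants fixed earlier, but never on $d$, the prior or the algorithm. We use the following standard facts, for $q\ge2$ and independent $x,x'\sim\mathcal N(0,I_d/d)$.

- *Hypercontractivity.* A Gaussian polynomial $P$ of degree $j$ with values in a Euclidean space satisfies $\|P\|_q\le C_jq^{j/2}\|P\|_2$.
- *Maurey–Pisier* [16]. $\|f(x)-\mathbb Ef\|_q\le\frac\pi2\|\nabla f(x)\cdot x'\|_q$.
- *Hanson–Wright.* Both $x^\top Bx'$ and $x^\top Bx-\mathbb Ex^\top Bx$ have $L^q$ norm at most $C(q\|B\|_{\rm op}+\sqrt q\,\|B\|)/d$.
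- *Concentration.* A 1-Lipschitz function is sub-Gaussian, with variance proxy $1$ under $\gamma:=\mathcal N(0,I_d)$ and $d/(d-2)$ under $\mathsf U$.
- *Strassen* [17]. If two probability measures satisfy $\pi(A)\le\pi'(\operatorname{dist}(\cdot,A)\le R)+\delta$ for all closed $A$, they have a coupling whose distance exceeds $R$ with probability at most $\delta$.

We also use three identities. They follow from Gaussian integration by parts, direct expansion and generating functions, respectively. In (5), $T$ is symmetric of order $j-1$.
$$\mu_j(v)[e,\cdot]=(e\cdot v)\mu_{j-1}(v)+(j-1)\operatorname{Sym}(e\otimes\mu_{j-2}(v)),\tag{4}$$
$$j\,\|\operatorname{Sym}(e\otimes T)\|^2=|e|^2\|T\|^2+(j-1)\|T[e,\cdot]\|^2,\tag{5}$$
$$(g+v)^{\otimes j}=\sum_{l=0}^j\binom jl\operatorname{Sym}\big(\mathbf H_l(g)\otimes\mu_{j-l}(v)\big).\tag{6}$$

**Lemma 4.** *Uniformly for bounded $u=|v|^2/\sqrt d$,*
$$\|\mu_j(v)\|^2=(1+O(d^{-1/2}))\,d^{j/2}\,\mathbb E(u+Z)^j.$$

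*Proof.* The left side is the $j$-th moment of $X=(v+g)\cdot(v+g')$ for independent $g,g'\sim\gamma$. Its cumulant generating function is
$$\log\mathbb Ee^{\tau X}=\frac{\tau|v|^2}{1-\tau}-\frac d2\log(1-\tau^2).$$
So $X/\sqrt d$ has mean $u$ and variance $1+O(d^{-1/2})$. Its higher even cumulants are $O(1/d)$, and its higher odd cumulants are $O(u/d)$. Every term of an odd moment contains an odd cumulant, so the error is relative even as $u\to0$. ∎

Say that a tensor of order $j$ has *size $H$* if it equals $\sum_l\operatorname{Sym}(T_{j-2l}\otimes I^{\otimes l})$, where $T_i$ has order $i$ and $\|T_i\|\le CH^{i/2}$. Its norm is then at most $C(H+\sqrt d)^{j/2}$. For $j=2$ and $H\ge1$, its operator norm is at most $CH$.

**Lemma 5.** *Let $\nu$ be a sub-probability measure and $H\ge1$.*

*(a) If $g$ has law at most $e^H\gamma$ under $\nu$, and $W$ is any random tensor with $\|W\|\le1$, then $\|\int W\otimes\mathbf H_j(g)\,d\nu\|\le CH^{j/2}$.*

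*(b) If $\vartheta$ has law at most $e^H\mathsf U$, and $W$ is any random scalar with $|W|\le1$, then $\int W\vartheta^{\otimes j}d\nu$ has size $H$.*

*Proof.* For a unit tensor $T$ and $q=H+1$,
$$\int|\langle T,W\otimes\mathbf H_j\rangle|\,d\nu\le\int\|T[\cdot,\mathbf H_j]\|\,d\nu\le e^{H/q}\,\|T[\cdot,\mathbf H_j]\|_{L^q(\gamma)}\le CH^{j/2}.$$
This proves (a). For (b), set $g=\varrho\vartheta/\sqrt d$ with an independent $\varrho\sim\chi_d$. Then $\mathbb E_\varrho\, g^{\otimes j}=(1+o(1))\vartheta^{\otimes j}$. Apply (6) with $v=0$, followed by (a). ∎

**Lemma 6.** *Let $K\ge\Lambda^2$, and let $\theta$ have a sub-probability law $\pi\le e^K\mathsf U$. After discarding mass at most $e^{-\Lambda}$, one can couple $\theta$ to a vector $\vartheta$ of law at most $\mathsf U$ so that $|\theta-\vartheta|^2\le(2+o(1))K$.*

*Proof.* Add $(1-|\pi|)\mathsf U$ to make $\pi$ a probability measure. If $\pi(A)>e^{-\Lambda}$, then $\mathsf U(A)\ge e^{-K-1-\Lambda}$. Apply the lower and upper tail bounds to $\operatorname{dist}(\cdot,A)$. They show that this distance exceeds
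$$\sqrt{2d/(d-2)}\,\big(\sqrt{K+1+\Lambda}+\sqrt\Lambda\big)$$
with $\mathsf U$-probability at most $e^{-\Lambda}$. Strassen's theorem now applies. ∎

## B Analysis of the single neuron

**Lemma 7.** *Under the model (1), $\mathbb EG(T)=\lambda^2\langle T,e_\star^{\otimes(k-1)}\rangle e_\star$. Moreover,*
$$\mathbb E(e\cdot G(T))^2\le C|e|^2\|T\|^2,\qquad\mathbb E|G(T)|^4\le Cd^2\|T\|^4,$$
$$\big(\mathbb E|G(T)|^2\big)^{1/2}\le\big(\lambda\sqrt{d/k}+C\big)\|T\|+C\sqrt d\,\|T[e_\star,\cdot]\|.$$

*Proof.* The mean follows from Hermite orthogonality. Under $P_0$ we have $\mathbb E_0(e\cdot G)^2=\lambda^2\|\operatorname{Sym}(e\otimes T)\|^2$, so (5) gives $\mathbb E_0|G|^2=\lambda^2\frac{d+k-1}k\|T\|^2$. Since $L$ and $\zeta_k$ are bounded, the first two bounds follow, using hypercontractivity for the fourth moment.

Let $\Pi$ project onto $e_\star^\perp$, and let $T^\perp$ be $T$ with $\Pi$ applied to every index. The vector $\Pi G(T^\perp)$ depends only on $(\Pi x,y)$, so its law is the same under $P_0$. Also $\|T-T^\perp\|\le(k-1)\|T[e_\star,\cdot]\|$. The last bound follows from
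$$G(T)=\Pi G(T^\perp)+\Pi G(T-T^\perp)+(e_\star\cdot G(T))\,e_\star.\qquad∎$$

**Lemma 8.** *Let $d^{-1/2}\le m_0\le1/4$ and $\Gamma\ge1$. Given an estimate with $|m|\ge m_0$, one can reach $m^2=1-o(1)$ with probability $1-C/\Gamma-o(1)$, using $2\Gamma d\,m_0^{-2(k-2)}+O(d\log d)$ fresh samples.*

*Proof.* Put $m_j=2^jm_0$. In round $j$, average $G(e^{\otimes(k-1)})$ over $\lceil\Gamma2^jd\,m_j^{-2(k-2)}\rceil$ samples, where $e$ is the current unit estimate, and normalize the result.

Suppose $|m|\ge m_j$. The mean has length $A=\lambda^2|m|^{k-1}$. By Chebyshev's inequality, with probability $1-C/(\Gamma2^j)$ the noise along $e_\star$ is at most $A/2$ and the orthogonal noise is at most $A/(8m_j)$. For $m_j\le1/4$, the new overlap is then at least $2m_j$ in absolute value.

Once $m_j>1/4$, a last round of $d\log d$ samples gives $m^2\to1$. Summing over rounds proves the claim. ∎

**Proof of Theorem 1(b).** Fix $t<t_\star$. In (3), put $h_i=w_i\cdot e_\star$ and $r_i=|w_i|^2/\sqrt d$. Stop when $|h_i|$ or $r_i$ exceeds $u(t)+1$.

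Before stopping, (4) and Lemma 4 give $\|\mu_{k-1}(w_i)[e_\star,\cdot]\|\le Cd^{(k-2)/4}$. Lemmas 4 and 7 then give
$$\mathbb E[h_{i+1}-h_i\mid w_i]=d^{-k/2}F(h_i),\qquad\mathbb E[r_{i+1}-r_i\mid w_i]\le d^{-k/2}(F(r_i)+o(1)).$$
The conditional variances are $O(d^{-(k+1)/2})$ and $O(d^{-k/2-1}+d^{-k})$. By Doob's inequality, both martingale parts are uniformly $o_P(1)$ over $td^{k/2}$ steps.

Gronwall's inequality shows that, with high probability, the process is not stopped, $h_n=u(t)+o(1)$ and $r_n\le u(t)+o(1)$. Hence $\sqrt d\,m^2=h_n^2/r_n\ge u(t)-o_P(1)$. Part (a) gives the reverse inequality.

For $t>t_\star$, run (3) up to a time $t'<t_\star$. Then apply Lemma 8 with $m_0^2=u(t')/(2\sqrt d)$ and $\Gamma=\frac14(t-t_\star)(u(t')/2)^{k-2}$. Finally let $t'\uparrow t_\star$ slowly with $d$. ∎

**Proof of Theorem 2(b).** Replace $\mu_{k-1}(w)$ in (3) by its linear part $T(w)=(k-1)\operatorname{Sym}(w\otimes\mu_{k-2}(0))$. Put $h=w\cdot e_\star$ and $\delta=F'(0)d^{-k/2}$. Taking the terms of lowest order in $w$ in Lemma 4 and (4) gives
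$$\|T(w)\|^2=(1+O(d^{-1/2}))(k-1)!!\,|w|^2d^{k/2-1},\qquad\|T(w)[e_\star,\cdot]\|\le C\big(|h|+|w|/\sqrt d\big)d^{(k-2)/4}.$$
By Lemma 7 the mean increment is $\delta h\,e_\star$, and $X_i=\mathbb Eh_i^2$ and $Y_i=\mathbb E|w_i|^2$ satisfy
$$X_{i+1}\le(1+2\delta)X_i+\frac{C\delta}dY_i,\qquad Y_{i+1}\le\Big(1+\delta+\frac{C\delta}{\log d}\Big)Y_i+C\delta\log d\;X_i.$$

Run $n_1=\lceil\log d/(2\delta)\rceil$ steps, and let $\bar X=\max_ie^{-2\delta i}X_i$ and $\bar Y=\max_ie^{-\delta i}Y_i$. Summing the recursions gives $\bar X\le X_0+C\bar Y/d$ and $\bar Y\le CY_0+C\sqrt d\log d\,\bar X$. Therefore
$$\bar X\le(1+o(1))X_0+CY_0/d,\qquad\bar Y\le C\big(Y_0+\sqrt d\log d\,X_0\big).\tag{7}$$

Write $w_{n_1}=\Phi w_0$, where the matrix $\Phi$ is independent of $w_0$. For $w_0=e_\star$, the mean of $h_{n_1}$ is $(1+o(1))\sqrt d$. By (7) and Chebyshev's inequality, $e_\star^\top\Phi e_\star=(1+o_P(1))\sqrt d$.

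Now take the Gaussian $w_0$. Given $\Phi$, the variable $h_{n_1}$ is a centred Gaussian of variance $|\Phi^\top e_\star|^2/d\ge1-o_P(1)$. Also $|w_{n_1}|^2=O_P(\sqrt d)$ by (7). Thus $\sqrt d\,m^2\ge1/\log\log d$ with high probability. Lemma 8 with $\Gamma=\log\log d$ finishes the recovery in $o(d^{k/2}\log d)$ samples. ∎

**Finite precision.** These procedures store at most two vectors. Round every stored coordinate to precision $d^{-C}$ and cap it at $d^C$, for a large constant $C$. By the moment bounds above, the caps are inactive with high probability.

The rounding errors are absorbed in the drift errors for odd $k$, and in the batch noise in Lemma 8. For even $k$, (7) shows that each error is amplified at most polynomially in $L^2$. Hence $O(d\log d)$ bits suffice.

## C Linearizing the channel

We now work in the setting of Proposition 3. Norms $\|\cdot\|_q$ are taken under $P_0$. Put
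$$a=\varepsilon K,\qquad b=a/\Lambda,\qquad V=a^2d^{-k/2-1}.$$
The hypotheses on $u$ imply $cK\le\sqrt d\,F(u)\le CK$.

Apply Lemma 6 to $\pi$, and give the resulting vector an independent $\chi_d$ length. After discarding negligible mass, we obtain a sub-probability measure $\bar\pi$ on pairs $\omega=(\theta,g)$. Under it, $g$ has law at most $\gamma$, and $v=\theta-g$ satisfies
$$|v|^2\le(2+o(1))K,\qquad\big||g|-\sqrt d\big|\le\Lambda,\qquad|g\cdot v|\le C\Lambda\sqrt d.$$
The last bound follows from the first two and $|\theta|^2=d$.

The term of order $j$ in $L(\theta\cdot x,y)$ is $\zeta_j(y)\langle\theta^{\otimes j},\mathbf H_j(\sqrt d\,x)\rangle/\sqrt{j!\,d^j}$. For $j=k,k+1$, keep the terms $l=0,1$ of (6):
$$T_j(\omega)=\mu_j(v)+j\operatorname{Sym}(g\otimes\mu_{j-1}(v)),\qquad f_\omega=\sum_{j=k}^{k+1}\frac{\zeta_j(y)}{\sqrt{j!\,d^j}}\big\langle T_j(\omega),\mathbf H_j(\sqrt d\,x)\big\rangle.$$

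**Lemma 9.** $\|f_\omega\|_2^2\le(1+o(1))\,d^{-(k-1)/2}F(u)$.

*Proof.* By (4) and Lemma 4, both $\|\mu_j(v)\|$ and $\|\mu_{j-1}(v)[g,\cdot]\|$ are at most $C\Lambda d^{j/4}$. So (5) gives
$$\|T_j\|\le\sqrt j\,|g|\,\|\mu_{j-1}(v)\|+C\Lambda d^{j/4}.$$
Another use of Lemma 4 yields
$$\|f_\omega\|_2\le d^{-k/4}\Big((1+o(1))\big(\sqrt d\,F(u)\big)^{1/2}+C\Lambda\Big).$$
The last term is of lower order, because $\sqrt d\,F(u)\ge c\Lambda^{100}$. ∎

Let $\rho=\frac12\inf L$. Clip $f_\omega$ to $[-\rho/4,\rho/4]$, subtract its $P_0$-mean, and call the result $\hat f_\omega$.

By hypercontractivity, $\|f_\omega\|_q\le C_qd^{-1/2}$ for every fixed $q$. So $\|\hat f_\omega-f_\omega\|_q$ is negligible. Pointwise, $|\hat f_\omega-f_\omega|$ is at most $Cf_\omega^2$ plus a negligible constant. Define $Q_\omega$ by
$$L(\theta\cdot x,y)=\rho\,\big(1+\hat f_\omega/\rho\big)+(1-\rho)\,Q_\omega.\tag{8}$$
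Both $1+\hat f_\omega/\rho$ and $Q_\omega$ are positive, bounded probability densities with respect to $P_0$.

**Lemma 10.** *Let $\nu\le e^{Ca}\bar\pi$ be a sub-probability measure and $D_0=\int(Q_\omega-1)\,d\nu$. Then $\|D_0\|_2^2\le CV$. If $q\ge2$ and $\psi:=qK/d+\sqrt{q/d}\le1$, then $\|D_0\|_q\le C\psi^{k/2}$.*

*Proof.* We have $(1-\rho)(Q_\omega-1)=L-1-\hat f_\omega$.

*The second moment.* We may replace $\hat f$ by $f$. At orders $j=k,k+1$, only the terms $l\ge2$ of (6) remain. By Lemmas 4 and 5(a), each contributes at most
$$Ca^ld^{(j-l)/2}d^{-j}\le CV.$$
The orders $j\ge k+2$ contribute at most $C\iint|\theta\cdot\theta'/d|^{k+2}d\nu\,d\nu$. By Cauchy–Schwarz and Lemma 5(b), this is $O(d^{-k/2-1})$.

*Higher moments of the $L$ term.* Let $D_L=\int(L-1)\,d\nu$ and fix $y$. The $x$-derivatives of $D_L$ of orders below $k$ have mean zero. Applying Maurey–Pisier $k$ times gives
$$\|D_L\|_q\le C\,\|\nabla^kD_L(x)[x_1,\dots,x_k]\|_q,$$
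where the $x_i$ are independent copies of $x$.

Given $x$, the tensor $\nabla^kD_L=\int\partial_z^kL\;\theta^{\otimes k}d\nu$ has size $K$ by Lemma 5(b). Each identity factor contributes $C\sqrt{q/d}$. The remaining tensor, of order $l$, contributes $C(qK/d)^{l/2}$. Hence $\|D_L\|_q\le C\psi^{k/2}$.

*Higher moments of the $f$ term.* Put $\tilde x=x+\mathrm ix'$, so that $d^{-j/2}\mathbf H_j(\sqrt d\,x)=\mathbb E_{x'}\tilde x^{\otimes j}$. We have $\|\tilde x^\top\tilde x\|_q\le C\sqrt{q/d}$ and $\|\langle T,\tilde x^{\otimes l}\rangle\|_q\le C(q/d)^{l/2}\|T\|$. By Lemma 5(a), $\int T_j\,d\nu$ has size $K$. Hölder's inequality gives $\|\int f_\omega\,d\nu\|_q\le C\psi^{k/2}$.

*The clipping error.* Put $B=|v\cdot\tilde x|^2+|\tilde x^\top\tilde x|$. Then
$$|\langle T_j,\tilde x^{\otimes j}\rangle|^2\le C\big(B^j+|g\cdot\tilde x|^2B^{j-1}\big).$$
For each $\omega$, the moments of $B$ of order $O(q)$ are at most $C\psi$.

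The map $x\mapsto\|g\cdot x\|_{L^4(\nu)}$ has bounded mean. It is $C\sqrt K$-Lipschitz, by the change of measure used in Lemma 5. Its moments of order $O(q)$ are therefore at most $C(1+\sqrt{qK/d})\le C$.

Cauchy–Schwarz in $\nu$, followed by Hölder and Minkowski, gives $\|\int f_\omega^2\,d\nu\|_q\le C\psi^{k-1}\le C\psi^{k/2}$. ∎

The next lemma improves the upper tail when $\theta$ is close to a vector with small covariance.

**Lemma 11.** *Let $\nu$ be a sub-probability measure on pairs $(\omega,\vartheta)$, with marginals at most $e^{Ca}\bar\pi$ and $e^{CK}\mathsf U$. Suppose $|\theta-\vartheta|^2\le CK$ and $\|\int\vartheta\vartheta^\top d\nu\|_{\rm op}\le\Sigma$. Put*
$$\kappa=\mathbf 1\big\{|(\theta-\vartheta)\cdot x|+|\hat f_\omega|\le\Lambda^{-53}\big\},\qquad D=\int(\kappa Q_\omega-1)\,d\nu.$$
*There is a constant $c_0>0$ such that, whenever $d/K\le r\le\min(\Lambda^{16}d/K,\ c_0d/\Sigma)$,*
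$$\mathbb E_0\exp\big(rD+rD^2/\Lambda\big)\le1+Cr^2V.$$

*Proof.* For each $(\omega,\vartheta)$ the event $\kappa=0$ is negligible, because $\Lambda^{-106}d/K\ge cd^{0.07}$ and $\|f_\omega\|_q\le C_qd^{-1/2}$. Thus
$$-1\le D\le\min(D_0,C),\qquad\mathbb E_0D\le0,\qquad\mathbb E_0D^2\le CV.$$
On $\{D\le1/r\}$ the exponential is at most $1+rD+Cr^2D^2$. Elsewhere it is at most $e^{2rD}$. It therefore suffices to show that
$$P_0(D>\tau)\le e^{-3r\tau-\Lambda/2}\qquad\text{for }1/r\le\tau\le C.\tag{9}$$

*Case $\tau\le\Lambda^{-52}$.* Use Lemma 10 with $q=\Lambda r\tau$. First, $(qK/d)^{3/2}\le(\Lambda^{17}\tau)^{3/2}=o(\tau)$. For $k\ge4$ we also have $(q/d)^{k/4}\le\Lambda^{17}\tau/K=o(\tau)$. For $k=3$, the bounds $\tau\ge1/r$ and $K\ge c\sqrt d$ give
$$(q/d)^{3/4}\le\Lambda r\,d^{-3/4}\,\tau=o(\tau).$$
So $\|D_0\|_q\le\tau/e$, and $P_0(D>\tau)\le e^{-\Lambda r\tau}$. This implies (9).

*Case $\tau>\Lambda^{-52}$.* Since $L$ is Lipschitz,
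$$D\le D_1+C\Lambda^{-53},\qquad D_1=\frac1{1-\rho}\int\big(L(\vartheta\cdot x,y)-1\big)\,d\nu.$$
For fixed $y$, both $D_1$ and its gradient have mean zero. Its Hessian has operator norm at most $C\Sigma$, and Frobenius norm at most $C\sqrt d$ by Lemma 5(b). Two applications of Maurey–Pisier, followed by Hanson–Wright, give
$$\|D_1\|_q\le C\big(q\Sigma/d+\sqrt{q/d}\big).$$
Take $q=4r\tau$. Since $r/d\le\Lambda^{-84}=o(\tau)$, this bound is at most $\tau/(2e)$ when $c_0$ is small. Hence $P_0(D>\tau)\le e^{-4r\tau}$. This implies (9), because $r\tau\ge\Lambda$. ∎

## D Little of the remainder can be stored

In this appendix $\omega$ has a sub-probability prior $\pi'$, and the samples have density $Q_\omega$. Let $\mathbb Q$ be the joint measure. Let $\ell_i(\omega,M_i)$ be the likelihood ratio of the state after $i$ samples.

Let $\mathcal S(n,h)$ be the following statement: *for every constant $C$, every $\pi'\le e^{Ca}\bar\pi$, and every $C\Lambda d$-bit algorithm reading at most $n$ samples, the likelihood ratio of the final state exceeds $e^h$ with negligible $\mathbb Q$-measure.*

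**Proposition 12.** *$\mathcal S(n_0,b)$ holds.*

Since $Q_\omega$ is bounded, $\mathcal S(1,b)$ holds. We prove two implications:
$$\mathcal S(n,b)\Rightarrow\mathcal S(\lfloor\Lambda\rfloor n,2a),\qquad\qquad\mathcal S(n,2a)\Rightarrow\mathcal S(n,b)\quad\text{for }n\le n_0.$$
Alternating them $O(k/\beta)$ times proves the proposition. This number of rounds does not depend on $d$, so all constants stay bounded.

### D.1 Lengthening the stream

Record the state after every $n$ samples. By $\mathcal S(n,b)$ and the conditioning principle, the record has likelihood ratio at most $e^{\Lambda b}=e^a$ outside a negligible event.

For each $\omega$, the final state has likelihood ratio above $e^{2a}$ with $P_0$-probability at most $e^{-2a}$. The $\mathbb Q$-measure of this event is therefore at most $e^{-a}$ plus a negligible term. This proves the first implication.

For the rest of this appendix, assume $\mathcal S(n,2a)$ with $n\le n_0$.

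### D.2 Discarding runs

Apply Lemma 6 to the $\theta$-marginal of $\pi'$. At negligible cost, this attaches to $\omega$ a vector $\vartheta$ of law at most $\mathsf U$, with $|\theta-\vartheta|^2\le CK$. We regard $\vartheta$ as part of the hidden parameter.

At each step $i$ we discard runs in two stages.

1. The first stage depends on the hidden parameter and on $M_i$. It always discards runs with $\ell_i>e^{2a}$.
2. The second stage discards the run if an indicator $\kappa$ of the type in Lemma 11 vanishes on the next sample.

The two events named here have negligible total measure.

Let $\pi_i$ be the joint measure of the hidden parameter and the state $M_i$ on runs that survive the first stage at step $i$, divided by $P_0(M_i)$. It is a measure depending on $M_i$, and $\pi_i\le\ell_i\mathbf 1_{\ell_i\le e^{2a}}\pi'$.

For a set $A$ of hidden parameters and a constant $z_0>0$, put
$$Z_i=z_0+\pi_i(A),\qquad\nu_i=\pi_i|_A/Z_i,\qquad D_i=\int(\kappa Q_\omega-1)\,d\nu_i.$$
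Bayes' formula gives $Z_{i+1}\le\mathbb E_0[Z_i(1+D_i)\mid M_{i+1}]$. For increasing convex $\phi$, it follows that
$$\mathbb E_0\phi(Z_{i+1})\le\mathbb E_0\phi\big(Z_i(1+D_i)\big).\tag{10}$$

As a first application, let $A$ be the whole space, with $z_0=1$, $\kappa\equiv1$ and $\phi(Z)=Z^2$. Lemma 10 and $n_0V\le1$ give $\mathbb E_0Z_i^2\le C$. By Cauchy–Schwarz, every set $B$ of states satisfies
$$\mathbb Q(M_i\in B)\le C\,P_0(M_i\in B)^{1/2}+\text{negligible}.\tag{11}$$

### D.3 A crude information bound gives a small overlap

Put $S=a/\Lambda^4$ and $H_0=S/\Lambda$.

**Claim.** *For every $C\Lambda d$-bit algorithm reading at most $n$ samples, and every unit vector $e$ computed from its final state, $\mathbb Q((\vartheta\cdot e)^2>S)$ is negligible.*

*Recentring each state.* Consider the measure $\ell_i\mathbf 1_{\ell_i\le e^{2a}}\pi'$ attached to a state. Its mass has $P_0$-mean at most one. By (11), we may discard the states where the mass exceeds $e^{H_0}$.

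For every other state, divide this measure by the larger of one and its mass, and apply Lemma 6 to its $\theta$-marginal. This gives a vector $\vartheta_i$ with $|\theta-\vartheta_i|^2\le CK$, whose law under $\pi_i$ is at most $e^{H_0}\mathsf U$. The discarded $\mathbb Q$-measure is at most $2e^{-\Lambda}$ per step. We use $\vartheta_i$ in the indicator $\kappa$.

*A fixed direction.* Fix $e'$ with $|e'|\le2$. Take $A=A_{e'}=\{|\vartheta\cdot e'|\ge\sqrt S-1\}$ and $z_0=e^{-S/10}$. Then $\pi'(A)\le z_0$. Define
$$H(Z)=2H_0-\log Z,\qquad\phi(Z)=H(Z)^{-R},\qquad R=c_1d,$$
with $c_1$ a small constant.

All arguments of $\phi$ in (10) lie in $[z_0,Ce^{H_0}]$, where $H_0/2\le H\le S/5$. On this interval $\phi$ is increasing, and it is convex because $H\le R+1$. With $H=H(Z_i)$ and $r=R/H$,
$$\frac{\phi(Z_i(1+D_i))}{\phi(Z_i)}\le(1-D_i/H)^{-R}\le\exp\big(rD_i+rD_i^2/\Lambda\big).$$

Under $\nu_i$, the law of $\vartheta_i$ is at most $e^{H_0}Z_i^{-1}\mathsf U\le e^H\mathsf U$. By Lemma 5(b), its second moment has operator norm at most $CH$. For small $c_1$, Lemma 11 therefore applies with $\Sigma=CH$. Since $nr^2V\le C\varepsilon\Lambda^{10}d=o(d)$, iterating (10) gives $\mathbb E_0\phi(Z_n)\le(S/10)^{-R}e^d$. By Markov's inequality,
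$$P_0\big(Z_n\ge e^{-H_0}\big)\le(30/\Lambda)^Re^d=e^{-\omega(d)}.$$

*All directions.* The grid $\mathcal G=\{e'\in d^{-1/2}\mathbb Z^d:|e'|\le2\}$ has $e^{O(d)}$ points. The discarding rule does not depend on $e'$, and $|\pi_n|\le e^{H_0}$. A union bound shows that $\mathbb E_0\max_{e'\in\mathcal G}\pi_n(A_{e'})$ is negligible.

Round each coordinate of $e$, independently and without bias, to a neighbouring grid value. The result $e'$ lies in $\mathcal G$, and $\operatorname{Var}(\vartheta\cdot e')\le1/4$ for each $\vartheta$. So $(\vartheta\cdot e)^2>S$ implies $A_{e'}$ with probability at least $3/4$ over the rounding. Hence
$$\pi_n\big((\vartheta\cdot e)^2>S\big)\le\tfrac43\max_{e'\in\mathcal G}\pi_n(A_{e'}),$$
which proves the claim. ∎

### D.4 A small overlap gives a better information bound

For a possible final state $M^*$, let $A(M^*)=\{\omega:\ell_n(\omega,M^*)>e^b\}$. We must show that the event $\omega\in A(M_n)$ is negligible.

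Since $\mathbb E_0\pi'(A(M_n))\le e^{-b}$, (11) lets us restrict to targets $M^*$ with $\pi'(A(M^*))\le e^{-b/2}$. Fix such a target. Take $A=A(M^*)$ and $z_0=e^{-b}$, and use $\vartheta$ in the indicator $\kappa$.

*The discarding rule.* Recursively in $i$, add the following to the first stage at each state. While some unit vector $e$ satisfies
$$\int_A(\vartheta\cdot e)^2\,d\pi_i>2SZ_i,$$
discard the runs with $(\vartheta\cdot e)^2>S$, and update $\pi_i$ and $Z_i$.

Since $|\vartheta|^2=d$, each removal multiplies $Z_i$ by at most $1-S/d$. Also $e^{-b}\le Z_i\le2e^{2a}$. So at most $d^2$ directions are used at each state. They are deterministic functions of $(i,M_i,M^*)$.

*Progress towards the target.* After these removals, Lemma 11 applies to $\nu_i$ with $\Sigma=2S$ and
$$r=\Lambda^2d/b=\Lambda^{14}d/K,$$
because $r\Sigma=2d/\Lambda$. Taking $\phi(Z)=Z^r$ in (10) gives
$$\mathbb E_0Z_n^r\le(2e^{-b/2})^r\,e^{Cnr^2V}.$$
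There are at most $2^{C\Lambda d}$ targets. Summing over them and taking the $r$-th root,
$$\mathbb E_0\max_{M^*}Z_n\le2\exp\Big(-\frac b2+\frac{C\Lambda d}r+CnrV\Big)\le e^{-b/3}.$$
Here we used $\Lambda d/r=b/\Lambda$ and $nrV\le\varepsilon\Lambda^4b$. This bounds the measure of the runs that have $\omega\in A(M_n)$ and survive the rule of their own final state $M_n$.

*The runs that were discarded.* Apart from negligible events already counted, a run discarded by its own rule has $(\vartheta\cdot e)^2>S$ for one of at most $(n+1)d^2$ directions. Each direction is a function of a pair $(M_i,M_n)$.

It is therefore the output of an algorithm with twice the memory, which keeps a copy of $M_i$. By the claim of Section D.3, each of these events is negligible, and so is their union.

This proves $\mathcal S(n,b)$, and with it Proposition 12. ∎

## E Proof of Proposition 3

Generate the samples through the mixture (8). Each sample is flagged independently with probability $\rho$. Flagged samples have density $1+\hat f_\omega/\rho$, and the others have density $Q_\omega$.

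Let $Y$ consist of the flags and the flagged samples. By Lemma 9, its likelihood ratio has second moment under $P_0$ at most
$$\big(1+\|\hat f_\omega\|_2^2/\rho\big)^{n_0}\le e^{Ca}.$$
So this ratio is at most $e^{(C+1)a}$ outside a negligible event.

Given $Y$, the learner is an $s$-bit algorithm acting on the unflagged samples. By Proposition 12 and the conditioning principle, the conditional likelihood ratio of its final state is at most $e^b$ outside a negligible event.

Let $\mathbb P^{\rm lin}$ be the joint measure obtained by drawing the unflagged samples from $P_0$ instead. Then every event $E$ determined by $(\omega,M)$ satisfies
$$\mathbb P(E)\le e^b\,\mathbb P^{\rm lin}(E)+\text{negligible}.\tag{12}$$
Averaging over the flags, the samples under $\mathbb P^{\rm lin}$ are independent given $\omega$, with density $1+\hat f_\omega$.

Put $h=\frac12\varepsilon\sqrt d\,F(u)$, and let $E$ be the event $\log(P_\theta(M)/P_0(M))>(1+\eta)^2h$. For each $\theta$, its $P_0$-probability is at most $e^{-(1+\eta)^2h}$.

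Taylor's formula, hypercontractivity and Lemma 9 give
$$\mathbb E_0(1+\hat f_\omega)^{1+\eta}\le1+(1+o(1))\,\frac{\eta(1+\eta)}2\,d^{-(k-1)/2}F(u).$$
Hölder's inequality with exponent $1+\eta$ then yields
$$\mathbb P^{\rm lin}(E)\le\exp\big((1+o(1))\eta h-\eta(1+\eta)h\big)\le e^{-\eta^2h/2}.$$
Since $h\ge ca=c\Lambda b$, (12) shows that $E$ is negligible. ∎
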